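\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheoremstyle{restate}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{restate}
\newtheorem*{rtheorem}{Theorem}
\newcounter{algo}
\newenvironment{algo}[1]{\refstepcounter{algo}\begin{tcolorbox}\textbf{Algorithm \thealgo: #1.}}{\end{tcolorbox}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\mut}{\widetilde{\mu}}
\newcommand{\vt}{\widetilde{v}}
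\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Optimal Constant for Quantum Sub-Gaussian Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $n$ calls to a quantum circuit that generates a random variable of unknown variance $\sigma^2$, the mean can be estimated with error $L\sigma\ln(1/\delta)/n$ and failure probability $\delta$. Hamoudi proved this with $L$ polylogarithmic in $n$ and asked for the smallest possible $L$. Kothari and O'Donnell showed that $L$ can be a constant. We obtain $L=1+o(1)$ as $\delta\to0$ and $\ln(1/\delta)/n\to0$, with no assumption on the tails, and we prove a matching lower bound. If $n$ bounds the expected number of calls, the result holds for every input. If $n$ is a hard budget, it holds whenever $\exp(-\delta^{-c})\le\sigma\le\exp(\delta^{-c})$, where $c>0$ depends on the desired accuracy in $L$. With a hard budget and no condition on $\sigma$, we obtain $L=3/2+o(1)$.
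\end{abstract}

\section{Introduction}

Let $X$ be a real random variable with mean $\mu$ and variance $\sigma^2$. From $n$ independent samples, one can estimate $\mu$ with failure probability $\delta$ and error $(\sqrt2+o(1))\sigma\sqrt{\ln(1/\delta)/n}$, where the $o(1)$ term vanishes as $\delta\to0$ and $\ln(1/\delta)/n\to0$. The constant $\sqrt2$ is optimal. Catoni~\cite{Cat12} reached it when the variance or a bound on the kurtosis is known, and Lee and Valiant~\cite{LV21} removed these assumptions. Thus neither heavy tails nor an unknown variance affect the leading term of the classical error.

Suppose now that $X$ is the output of a quantum circuit, which may be run forward and backward. Hamoudi~\cite{Ham21} calls an estimate $\mut$ \emph{quantum sub-Gaussian} if
\begin{equation}\label{eq:main}
  \Pr\left[|\mut-\mu|>L\,\frac{\sigma\ln(1/\delta)}{n}\right]\le\delta .
\end{equation}
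His main theorem achieves this bound with $O(n\log^{3/2}n\log\log n)$ calls to the circuit, without knowledge of $\sigma$. He also asks for the quantum counterpart of the constant $\sqrt2$, that is, the least $L$ attainable with at most $n$ calls~\cite[Section~7]{Ham21}. Kothari and O'Donnell~\cite{KO23} removed the logarithmic factors, so $L$ is bounded. Their proof goes through several reductions and a final median, each of which loses a constant factor. In this paper we attain the value $L=1+o(1)$ and show that it cannot be lowered.

\subsection{Related work}

Quantum mean estimation developed from amplitude estimation~\cite{BHMT02} through the estimators of Heinrich~\cite{Hei02} and Montanaro~\cite{Mon15}, which need a bound on the variance. The results of~\cite{Ham21,KO23} have been extended to random vectors~\cite{CHJ22,Tan25} and to infinite variance~\cite{BSW24,LLA26}. These works determine error rates up to constant or logarithmic factors. To our knowledge, \cite{KO23} remains the best bound for real random variables of finite variance.

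Sharp constants are known when there is a single unknown angle. Imai and Hayashi~\cite{IH09} showed that prolate spheroidal windows minimize the tail probability of phase estimation; see also~\cite{Hay23}. Lu and Lin~\cite{LL23} found the best constant for the mean squared error of amplitude estimation. The phase estimation results already point to $L=1$ for Bernoulli variables, and our lower bound is a variant of that known phenomenon. The new part of this work is the upper bound for arbitrary distributions.

\subsection{Contributions and organization}

Section~\ref{sec:model} specifies the model. We count calls to the circuit and to its inverse, and we do not bound the number of other gates. Section~\ref{sec:joint} contains the main subroutine, which estimates one mean and many small amplitudes at the same leading cost as a single one of them. Section~\ref{sec:search} gives an algorithm for locating the tail of a distribution. We combine them in Section~\ref{sec:estimator}.

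\begin{rtheorem}[Theorem~\ref{thm:main} {\normalfont(Restated)}]
For every $\eta>0$ there are $c,C>0$ such that, if $\ln(1/\delta)\ge C$ and $n\ge C\ln(1/\delta)$, then \eqref{eq:main} is achieved in each of the following ways by an estimator that depends only on $\eta,n,\delta$.
\begin{enumerate}
\item[(a)] With $L=1+\eta$ and at most $n$ calls, for every $X$ such that $\sigma=0$ or $|\ln\sigma|\le\delta^{-c}$.
\item[(b)] With $L=1+\eta$ and at most $n$ calls in expectation, for every $X$. The number of calls exceeds $n$ with probability at most $\delta^c$, and it never exceeds $3n$.
\item[(c)] With $L=3/2+\eta$ and at most $n$ calls, for every $X$.
\end{enumerate}
\end{rtheorem}

The range of $\sigma$ in (a) is doubly exponential in $\ln(1/\delta)$, and it contains any fixed input once $\delta$ is small enough. We do not know whether this condition can be dropped. Section~\ref{sec:lower} shows that the constant in (a) and (b) is optimal.

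\begin{rtheorem}[Theorem~\ref{thm:lower} {\normalfont(Restated)}]
For every $\eta>0$ there is $C$ such that the following holds if $\ln(1/\delta)\ge C$ and $n\ge C\ln(1/\delta)$. If an estimator satisfies \eqref{eq:main} and makes at most $n$ calls in expectation on every $\{-1,1\}$-valued input with $\sigma\ge1/2$, then $L\ge1-\eta$.
\end{rtheorem}

\subsection{Proof overview}

Write $\eps=\ln(1/\delta)/n$. A small fraction of the budget is enough to estimate the variance of $X$ outside a tail of probability $O(\eps^2)$. It is not enough to learn that tail with confidence $1-\delta$, although the tail may carry much of the variance. Nor can we divide the budget between the bulk and the tail, because their errors would add, whereas their standard deviations combine in Euclidean norm.

\paragraph{Joint estimation.} We divide the tail into $d$ bins. We then estimate, in Euclidean norm, the vector formed by the normalized mean of the bulk and by twice the amplitudes of the bins. As in~\cite{Jor05,CHJ22}, we imprint a nearly linear phase on a register and read its gradient with a Fourier transform. The phase comes from a Cayley transform, as in~\cite{KO23}. We apply it through a chain of cells that act as transducers in the sense of~\cite{BJY24}. Cascades of Cayley transforms have also been used for Hamiltonian simulation; see~\cite[Section~5.3.5]{Low26} and the work of Chen et al.\ cited there. Our window is a radial version of the Dolph--Chebyshev function~\cite{Dol46}.

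The main obstacle is that each bin comes with an unknown garbage state, so there is no reference against which its amplitude could produce a linear phase. We store these garbage states on stacks. A stack and a radial coordinate together behave exactly like a particle in $\R^4$, whose angular momentum is the height of the stack. In this picture the phase is linear to leading order. Moreover, the modulus of the momentum can be measured without changing the height, and hence without knowing the garbage.

\paragraph{From amplitudes to the mean.} We round the tail values to a geometric grid and hash the grid into bins, in the style of~\cite{CM05}. Only boundedly many grid points matter for any given input, so the number of bins can be logarithmic in the size of the grid. A Hellinger distance argument, a standard tool for linear functionals~\cite{DL91}, then shows that a single number is a good estimate for all distributions consistent with the measurement. When no range for $\sigma$ is available, we place the grid by maximum finding~\cite{DH96} with fixed-point search~\cite{YLC14}. Doing so with confidence $1-\delta$ costs about $n/2$ calls, which explains (c). Doing so with lower confidence and checking the result afterwards gives (b).

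\section{Model of input}\label{sec:model}

\begin{definition}[q-random variable, \cite{Ham21}]
A \emph{q-random variable} is specified by a unitary $U$ on a finite-dimensional space $\Hil$ and a projective measurement $\{M_x\}$ with real outcomes. Its distribution is $\Pr[X=x]=\norm{M_x\psi}^2$, where $\psi=U\ket{\mathbf 0}$.
\end{definition}

\begin{definition}[Call]
A \emph{call} is one application of $U$ or $U^\dagger$, possibly controlled. Operations that do not depend on $U$ are free, including those controlled on the value $x$.
\end{definition}

A leading constant depends on the unit of cost. Ours is the natural one when $U$ writes $x$ in an output register, next to arbitrary garbage~\cite[Remark~2.12]{KO23}. The definition of a quantum experiment in~\cite{Ham21} also charges for comparisons, rotations and measurements of the value. Our lower bound holds under both conventions, while our upper bounds count calls only.

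The algorithm of Section~\ref{sec:joint} is described with one continuous register. That register ranges over a compact set, and the operations controlled on it are continuous in its value, uniformly over the inputs. Replacing them by step functions gives a finite-dimensional algorithm with the same number of calls and an arbitrarily close output distribution.

\paragraph{Conventions.} We write
\[\ell=\ln(1/\delta),\qquad \eps=\ell/n .\]
The parameter $\eta$ is smaller than a universal constant. Constants in $O(\cdot)$ are universal, and those in $O_\eta(\cdot)$ depend only on $\eta$. We always assume that $\ell$ and $1/\eps$ are large enough in terms of $\eta$. The three earlier algorithms that we use are stated in Appendix~\ref{sec:aux}.

\section{Joint estimation}\label{sec:joint}

Let $y\in\R$ and $\iota\in\{0,\dots,d\}$ be known functions of the value of $X$ and of auxiliary randomness, with $y=0$ whenever $\iota\ne0$. The randomness is prepared in superposition and treated as part of $\Hil$. Let $\Pi_i$ project on $\iota=i$, and write $\Pi_i\psi=a_i\psi_i$ with $a_i\ge0$ and $\norm{\psi_i}=1$. If $a_i=0$, we let $\psi_i$ be any unit vector in the range of $\Pi_i$, enlarging $\Hil$ if necessary. We want to estimate
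\[v=(\E[y],\,2a_1,\dots,2a_d).\]
We are given an approximation $\rho\in[0,1]$ of $\E[y^2]$, and we write $\theta^2=\Pr[\iota\ne0]$.

\paragraph{Registers.} The algorithm uses four kinds of registers.
\begin{itemize}
\item The \emph{query register} is $(\CC\ket\bot\oplus\Hil)\otimes\CC^2$, where $\ket\bot$ is a known blank state. One call prepares $\phi=(\sqrt\eta\ket\bot+\sqrt{1-\eta}\,\psi)\otimes\ket0$. Let $P$ be the projector on $\phi$.
\item For each $1\le i\le d$, a \emph{stack} holds any number of registers with state space $\Pi_i\Hil$.
\item The \emph{position register} holds $u=(u_0,u_1,\dots,u_d)\in\R\times\R_+^d$. Its Hilbert space is the $L^2$ space of the measure $du_0\prod_{i\ge1}2\pi^2u_i^3\,du_i$.
\item The \emph{counter} holds an integer.
\end{itemize}

\paragraph{Operators.} For $i\ge1$, let $E_i$ be the partial isometry that pushes a query state from $\Pi_i\Hil$ on stack $i$ and leaves $\ket\bot$ in its place. Set
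\[G=\sum_{i\ge1}u_i(E_i+E_i^\dagger),\qquad r^2=\sum_{i\ge1}u_i^2 .\]
We have $E_iE_j=0$ for all $i,j$ and $E_iE_j^\dagger=0$ for $i\ne j$, so $G^2\le r^2$. Define a Hermitian operator $F$ by
\[F=u_0y\quad\text{on }\Pi_0\Hil,\qquad
F=\frac1{\sqrt\eta}\begin{pmatrix}G&\sqrt{r^2-G^2}\\ \sqrt{r^2-G^2}&-G\end{pmatrix}\quad\text{on the complement},\]
where the blocks refer to the factor $\CC^2$. On the complement, $F^2=r^2/\eta$. The unitary $V=(1+iF)(1-iF)^{-1}$ requires no call.

\paragraph{Parameters.} Set
\[b=\lfloor\eta/\eps\rfloor,\quad k=\lceil3\ell\rceil,\quad N=\lfloor(n-1)/4\rfloor-kb,\quad T=2N+2kb,\quad\omega_0=e\pi/b .\]
Then $N=(1-O(\eta))n/4$ and $\omega_0=O(\eps/\eta)$. Let $g(z)=\sum_tg_tz^t$ be the positive multiple of $(1+z+\dots+z^{b-1})^{2k}$ with $\sum_tg_t^2=1$. Set also
\[D=4d+1,\quad m=\lceil\eta\ell\rceil,\quad \alpha=(\tfrac12+6\eta)\ell,\quad R=e^{2/\eta},\quad q=(1-\eta)\rho u_0^2+r^2,\]
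and define the window
\[W(t)=\cos\bigl(\alpha\sqrt{t^2-1}\bigr)\Bigl(\frac{\sin t}{t}\Bigr)^{m+D}.\]
Let $w$ be the normalized position state proportional to $W(\norm u)\ind{\norm u\le1}$.

Finally, the Fourier transform of $\R^4$ maps a radial function times a spherical harmonic of degree $h$ to another radial function times the same harmonic. The map on radial functions is a unitary $\mathcal F_h$ (a Hankel transform) that depends only on $h$~\cite[Theorem~IV.3.10]{SW71}.

\begin{algo}{Joint estimator}\label{alg:joint}
\begin{enumerate}
\item Prepare the query state $\phi$, empty stacks, the position state $w$, and the counter state $\sum_tg_t\ket{1-t}$.
\item Repeat $T$ times:
\begin{enumerate}
\item If the counter is in $\{1,\dots,N\}$, apply $V$.
\item Increment the counter on the range of $P$, and multiply by $-1$ on the range of $1-P$. This takes two calls.
\end{enumerate}
\item Map each counter state $\ket{N+1+T-t}$ to $e^{i\omega t}/\sqrt{2\pi}\in L^2[-\pi,\pi]$. Measure $\omega$, and apply $e^{-iN\omega q}$ to the position register.
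\item Apply the Fourier transform to $u_0$. For each $i\ge1$, apply $\mathcal F_{h_i}$ to $u_i$, where $h_i$ is the height of stack $i$. Measure the position register.
\item If the outcome is $u$, output $\vt_0=\frac{u_0}{2N(1-\eta)}$ and $\vt_i=\frac{u_i}{2N\sqrt{1-\eta}}$ for $i\ge1$.
\end{enumerate}
\end{algo}

\begin{theorem}[Joint estimation]\label{thm:joint}
Algorithm~\ref{alg:joint} makes at most $n$ calls. There is $\zeta\in(0,1)$, depending only on $\eta$, such that if $\eps\le\zeta$, $1\le d\le\zeta\ell$ and
\begin{equation}\label{eq:hyp}
|y|\le\zeta/\eps,\qquad|\E[y^2]-\rho|\le\zeta,\qquad|\E[y]|\le\sqrt\eps,\qquad\theta^2\le\eps,
\end{equation}
then $\norm{\vt-v}\le(1+O(\eta))\eps$ with probability at least $1-\delta$.
\end{theorem}

We assume these hypotheses in the rest of the section, with $\zeta$ sufficiently small.

\subsection{The four-dimensional picture}

The subspace in which the query state lies in $(\operatorname{span}\{\ket\bot,\psi_1,\dots,\psi_d\}\oplus\Pi_0\Hil)\otimes\CC^2$ and stack $i$ holds only copies of $\psi_i$ is invariant under $F$ and $P$. We restrict to it. The stacks are then described by their heights $\ket{h_1,\dots,h_d}$. We call the stacks and the position register together the \emph{memory}. Let $S_i$ increase $h_i$ by one, and let $J_i=(S_i+S_i^\dagger)/2$.

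Let $C_h$ be the Chebyshev polynomials of the second kind, with $C_0=1$ and $C_{-1}=0$. They satisfy $xC_h=(C_{h+1}+C_{h-1})/2$. They are orthonormal for the density $\frac2\pi\sqrt{1-x^2}$, which is the law of one coordinate of a uniform point on the unit sphere of $\R^4$. As a function of that coordinate, $C_h$ is a spherical harmonic of degree $h$. Write $\xi=(\xi_0,\xi_1,\dots,\xi_d)\in\R\times(\R^4)^d=\R^D$, and let $\xi_{i,1}$ be the first coordinate of $\xi_i$. The map
\[f(u)\ket{h_1,\dots,h_d}\ \longmapsto\ f(\xi_0,\norm{\xi_1},\dots,\norm{\xi_d})\prod_{i\ge1}C_{h_i}\bigl(\xi_{i,1}/\norm{\xi_i}\bigr)\]
is therefore an isometry from the memory into $L^2(\R^D)$. It has three properties.
\begin{enumerate}
\item[(P1)] The initial memory state is the normalized restriction $w$ of $W(\norm\xi)$ to the unit ball.
\item[(P2)] The operators $u_0$, $u_iJ_i$ and $r^2$ become multiplication by the polynomials $\xi_0$, $\xi_{i,1}$ and $\sum_{i\ge1}\xi_i\cdot\xi_i$. In particular, $q$ is a polynomial in $\xi$, with values in $[0,1]$ on the unit ball.
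\item[(P3)] If step 4 is applied to a memory state $f$, its outcome has the law of $(p_0,\norm{p_1},\dots,\norm{p_d})$, where $p\in\R^D$ has density $|\widehat f(p)|^2$.
\end{enumerate}
Here $\widehat f(p)=(2\pi)^{-D/2}\int f(\xi)e^{-ip\cdot\xi}d\xi$. Property (P3) follows from the definition of $\mathcal F_h$ and the orthonormality of the $C_h$. We let $v^*\in\R^D$ be the vector with $v^*_0=(1-\eta)\E[y]$ and $v_i^*=(2\sqrt{1-\eta}\,a_i,0,0,0)$.

\subsection{The accumulated phase}

For an operator $A$ on the query register and the memory, let $\langle A\rangle=\langle\phi|A|\phi\rangle$ be its compression to the memory. For nonreal $\tau$, set $Y=\langle F(1-\tau F)^{-1}\rangle$. Outside $\Pi_0\Hil$ we have $F(1-\tau F)^{-1}=(F+\tau r^2/\eta)/(1-\tau^2r^2/\eta)$. Moreover, $\langle G\rangle=2\sqrt{\eta(1-\eta)}\sum_ia_iu_iJ_i$, and $\phi$ has weight $\eta+(1-\eta)\theta^2$ outside $\Pi_0\Hil$. By (P2), $Y$ is multiplication by
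\begin{equation}\label{eq:Y}
Y(\xi,\tau)=(1-\eta)\,\E\left[\frac{\xi_0y}{1-\tau\xi_0y}\right]
+\frac{2\sqrt{1-\eta}\sum_ia_i\xi_{i,1}+\tau r^2\bigl(1+(1-\eta)\theta^2/\eta\bigr)}{1-\tau^2r^2/\eta}.
\end{equation}
Define
\[\Theta(\xi,z)=z\,\frac{1+(\tau+i)Y}{1+(\tau-i)Y},\qquad\text{where }\tau=i\,\frac{1-z}{1+z}.\]
Note that $\tau=\tan(\omega/2)$ when $z=e^{i\omega}$.

Imagine that step 2 is repeated forever. Write the state after $t$ iterations as
\[\sum_j\ket j\otimes\bigl(\phi\otimes x_j(t)+x_j^\perp(t)\bigr),\qquad Px_j^\perp(t)=0 .\]
The components $x_j^\perp$ vanish outside the cells $1,\dots,N$, and there the state just moves one position to the right at each iteration. In particular, $x_1(t)=g_tw$. Let $o_t=x_{N+1}(t)$ be the component that leaves the last cell at time $t$.

\begin{lemma}\label{lem:transfer}
For $|z|<1$ we have $\sum_to_tz^t=g(z)\Theta(\xi,z)^Nw(\xi)$. For each real $\xi$ in the unit ball, $\Theta(\xi,\cdot)$ is a finite Blaschke product. Consequently, $\sum_t\norm{o_t}^2=1$.
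\end{lemma}

\begin{proof}
In this proof, $x_j$ and $x_j^\perp$ denote the generating functions in $z$. For $1\le j\le N$, step 2 gives
\[\phi\otimes x_{j+1}=zPV(\phi\otimes x_j+x_j^\perp),\qquad x_j^\perp=-z(1-P)V(\phi\otimes x_j+x_j^\perp).\]
Define $f$ by $\phi\otimes x_j+x_j^\perp=(1-iF)f$. The second equation becomes $(1-P)[(1-iF)+z(1+iF)]f=0$, that is, $(1-P)(1-\tau F)f=0$. Hence $f=(1-\tau F)^{-1}(\phi\otimes f_0)$ for some memory vector $f_0$. Since $\langle(1-\tau F)^{-1}\rangle=1+\tau Y$, we obtain
\[x_j=(1+(\tau-i)Y)f_0,\qquad x_{j+1}=z(1+(\tau+i)Y)f_0 .\]
We have $1+(\tau-i)Y=(1+z)\langle(1+zV)^{-1}\rangle$, and the real part of $(1+zV)^{-1}$ is at least $1/2$ because $V$ is unitary. So the denominator of $\Theta$, which is continuous in $\xi$, has modulus at least $|1+z|/2$. This proves $x_{j+1}=\Theta x_j$, and shows that $\Theta(\xi,\cdot)$ has no pole in the open disk. It is rational by~\eqref{eq:Y}. It has modulus one on the circle, where $\tau$ and $Y$ are real apart from finitely many poles. The last claim is Parseval's identity.
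\end{proof}

\begin{lemma}\label{lem:phase}
There is a function $\Phi$, holomorphic and bounded in modulus by $\eta\ell$ on the set of $(\xi,\omega)\in\CC^D\times\CC$ with $\norm\xi\le R$ and $|\omega|\le6\omega_0$, such that
\[\Theta(\xi,e^{i\omega})^N=\exp\bigl(iN\omega(1+q)+2iN\,v^*\cdot\xi+i\Phi(\xi,\omega)\bigr).\]
\end{lemma}

\begin{proof}
On this set, $\tau=O_\eta(\eps)$, $|r^2|\le R^2$, and $|\tau\xi_0y|=O_\eta(\zeta)\le1/2$. Also, $\E|y|^3\le2\zeta/\eps$ by~\eqref{eq:hyp}. Thus the expectation in~\eqref{eq:Y} equals
\[\xi_0\E[y]+\tau\xi_0^2\E[y^2]+O_\eta(\eps^2\,\E|y|^3)=\xi_0\E[y]+\tau\rho\xi_0^2+O_\eta(\zeta\eps).\]
Since $\theta^2\le\eps$, the last term of~\eqref{eq:Y} equals $2\sqrt{1-\eta}\sum_ia_i\xi_{i,1}+\tau r^2+O_\eta(\eps^2)$. Hence
\[Y=v^*\cdot\xi+\tau q+O_\eta(\zeta\eps).\]
In particular $Y=O_\eta(\sqrt\eps)$, because $\norm{v^*}\le3\sqrt\eps$. We can therefore define the holomorphic function
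\[\Phi=N\Bigl(2\arctan\frac{Y}{1+\tau Y}-2v^*\cdot\xi-\omega q\Bigr),\]
which satisfies the stated identity. The arctangent is $Y+O_\eta(\eps^{3/2})$, and $2\tau=\omega+O_\eta(\eps^3)$. So $\Phi=O_\eta(n\eps\sqrt\zeta)=O_\eta(\sqrt\zeta\,\ell)$, which is at most $\eta\ell$ for small $\zeta$.
\end{proof}

Next we show that almost all of the state has left the cells when the algorithm stops.

\begin{lemma}\label{lem:time}
We have $\int_{\omega_0<|\omega|\le\pi}|g(e^{i\omega})|^2\frac{d\omega}{2\pi}\le6e^{-4k}$ and $\sum_{t>T}\norm{o_t}^2\le e^{-4\ell}$.
\end{lemma}

\begin{proof}
The polynomial $((1+\dots+z^{b-1})/b)^{2k}$ has at most $2kb$ coefficients and they sum to one, so their squares sum to at least $1/(2kb)$. Its modulus at $e^{i\omega}$ is at most $(\pi/(b|\omega|))^{2k}$. Therefore $|g(e^{i\omega})|^2\le2kb\,e^{-4k}(\omega_0/|\omega|)^{4k}$, and
\begin{equation}\label{eq:g}
\int_{\omega_0<|\omega|\le\pi}|g(e^{i\omega})|^2\Bigl(\frac{|\omega|}{\omega_0}\Bigr)^{2k}\frac{d\omega}{2\pi}\le\frac{2kb\,\omega_0}{\pi(2k-1)}e^{-4k}\le6e^{-4k}.
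\end{equation}
This implies the first claim.

Fix a real $\xi$ in the unit ball. Let $N'=\lceil N(1+q)\rceil\le2N$ and $f(z)=z^{-N'}\Theta(\xi,z)^N$. On the disk $|z-1|\le e\omega_0$ we have $|\ln z|\le6\omega_0\le1$. By Lemma~\ref{lem:phase}, $f$ is holomorphic there and bounded by $A=e^{1+\eta\ell}$. Let $f_k$ be its Taylor polynomial of degree $k$ at $z=1$. For $z=e^{i\omega}$, Cauchy's estimates and $|f(z)|=1$ give
\[|f-f_k|\le Ae^{-k}\quad\text{if }|\omega|\le\omega_0,\qquad|f-f_k|\le3A(|\omega|/\omega_0)^k\quad\text{otherwise}.\]
By~\eqref{eq:g}, the distance in $L^2(d\omega/2\pi)$ between $g\Theta^N$ and $z^{N'}gf_k$ is at most $Ae^{-k}+3\sqrt6Ae^{-2k}\le e^{-2\ell}$. The polynomial $z^{N'}gf_k$ has degree at most $T$. Hence the coefficients of $g\Theta^N$ beyond degree $T$ have squared sum at most $e^{-4\ell}$. We conclude by integrating against $|w(\xi)|^2$.
\end{proof}

\subsection{Reading the gradient}

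The phase error $\Phi$ can be much larger than one. Since it is holomorphic on a large ball, it still has little effect on the Fourier transform.

\begin{lemma}\label{lem:window}
For every real $\omega$ with $|\omega|\le\omega_0$, the Fourier transform of $we^{i\Phi(\cdot,\omega)}$ has squared norm at most $\delta/4$ outside the ball of radius $(\frac12+8\eta)\ell$.
\end{lemma}

\begin{proof}
For small $\zeta$ we have $m+D\le2\eta\ell$ and $D\ln(1/\eta)\le\eta\ell$. By Cauchy's estimates on complex lines, the homogeneous part of degree $j$ of $e^{i\Phi(\cdot,\omega)}$ has modulus at most $e^{\eta\ell}(\norm\xi/R)^j$. Its Taylor polynomial $f$ of degree $m$ thus satisfies
\[|e^{i\Phi}-f|\le e^{\eta\ell}R^{-m}\le e^{-\ell}\quad\text{if }\norm\xi\le1,\qquad|f|\le2e^{\eta\ell}\norm\xi^m\quad\text{if }\norm\xi>1 .\]
Write $W$ for the function $W(\norm\xi)$, and let $\mathrm{vol}$ be the volume of the unit ball. Outside that ball, $|Wf|\le2e^{\eta\ell}\norm\xi^{-D}$, which gives
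\[\norm{Wf\ind{\norm\xi>1}}\le2e^{\eta\ell}\,\mathrm{vol}^{1/2}.\]
On the ball of radius $\sqrt\eta$ we have $W\ge\frac12e^{\alpha(1-\eta)}e^{-(m+D)}$. Since $\alpha(1-\eta)\ge(\frac12+5\eta)\ell$, it follows that
\[\norm{W\ind{\norm\xi\le1}}\ge\tfrac12e^{\alpha(1-\eta)-2\eta\ell}\,\eta^{D/4}\,\mathrm{vol}^{1/2}\ge\tfrac12e^{(1/2+2\eta)\ell}\,\mathrm{vol}^{1/2}.\]
So the distance in $L^2(\R^D)$ from $we^{i\Phi}$ to a multiple of $Wf$ is at most $e^{-\ell}+4e^{-(1/2+\eta)\ell}\le\sqrt\delta/2$.

The window $W(t)$ is an entire function of $t^2$, so $Wf$ is entire on $\CC^D$. For any complex vector $z$,
\[2\bigl(\im\sqrt{z\cdot z}\bigr)^2=|z\cdot z|-\re(z\cdot z)\le2\norm{\im z}^2 .\]
Applying this to $z=\xi$ and $z=(\xi,i)$ bounds $|Wf|$ by a constant times $(1+\norm\xi)^me^{(\alpha+m+D)\norm{\im\xi}}$. By the Paley--Wiener--Schwartz theorem, the Fourier transform of $Wf$ vanishes outside the ball of radius $\alpha+m+D\le(\frac12+8\eta)\ell$.
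\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
The algorithm makes $1+2T\le n$ calls. After step 2, the part of the state with counter larger than $N$ is $\sum_{t\le T}\ket{N+1+T-t}\otimes\phi\otimes o_t$. Define the \emph{ideal state} by extending this sum to all $t\ge0$. It is a unit vector by Lemma~\ref{lem:transfer}. The actual state is also a unit vector, so the two are at distance at most $2e^{-2\ell}$ by Lemma~\ref{lem:time}.

Run steps 3--5 on the ideal state. The outcome $\omega$ has density $|g(e^{i\omega})|^2/2\pi$, so $|\omega|\le\omega_0$ except with probability $6e^{-4k}$. In that case, by Lemmas~\ref{lem:transfer} and~\ref{lem:phase}, the memory after step 3 is $we^{2iNv^*\cdot\xi+i\Phi}$ up to a global phase. By Lemma~\ref{lem:window}, the vector $p$ of (P3) satisfies $\norm{p-2Nv^*}\le(\frac12+8\eta)\ell$ except with probability $\delta/4$. Replacing each block by its norm does not increase distances. Hence
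\[\norm{\vt-v}\le\frac{(\frac12+8\eta)\ell}{2N(1-\eta)}=(1+O(\eta))\eps .\]
For the actual state, the failure probability is at most $6e^{-4k}+\delta/4+4e^{-2\ell}\le\delta$.
\end{proof}

\section{Locating the tail}\label{sec:search}

We need an upper quantile at a cost whose leading constant is controlled. As in~\cite{DH96} and~\cite[Section~3]{Ham21}, we repeatedly look for a value above the current threshold.

\begin{lemma}\label{lem:search}
Let $0<\beta\le\eta$ and $A\ge1$, and let $\ell'$ be large enough in terms of $\eta$ and $A$. Given $Q_0$ with $\Pr[|X|>Q_0]\le A\beta^2$, one can compute $Q\ge Q_0$ using $n'\le(1+O(\eta))\ell'/(2\beta)$ calls, in such a way that:
\begin{enumerate}
\item with probability at least $1-e^{-\ell'}$, the output satisfies $\Pr[|X|>Q]\le\beta^2$;
\item for each $t\ge Q_0$, the output exceeds $t$ with probability at most $n'^2\Pr[|X|>t]$.
\end{enumerate}
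\end{lemma}

\begin{proof}
Let $S$ be the least odd integer with $\beta S\ge1/\eta$, and set $f=4e^{-2\beta S}$. Starting from the threshold $Q_0$, perform $k=\bigl\lceil\frac{(1+\eta)\ell'}{2\beta S(1-2\eta)}\bigr\rceil$ rounds. Each round uses Theorem~\ref{thm:YLC} with $S$ calls to search for a value of $|X|$ above the threshold. If it finds one, that value becomes the threshold. We output the last threshold. The number of calls is $n'=kS$, which satisfies the stated bound for large $\ell'$.

Let $p_j$ be the probability mass above the threshold after $j$ rounds. If $p_j>\beta^2$, the next round fails with probability at most $f$. If it succeeds, $p_{j+1}/p_j$ is stochastically dominated by a uniform variable on $[0,1]$. Thus $\E[p_{j+1}^{1/f}\mid p_j]\le2fp_j^{1/f}$ whenever $p_j>\beta^2$. Since the $p_j$ are nonincreasing,
\[\Pr[p_k>\beta^2]\le\beta^{-2/f}\,\E\bigl[p_k^{1/f}\ind{p_k>\beta^2}\bigr]\le A^{1/f}(2f)^k .\]
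We have $2f\le e^{-2\beta S(1-2\eta)}$. Also $1/f=O_\eta(1)$, so $A^{1/f}\le e^{\eta\ell'}$ for large $\ell'$. This proves the first claim.

If the current threshold is at most $t$, a round returns a value above $t$ with probability at most $S^2p_j\cdot\Pr[|X|>t]/p_j$. A union bound over the rounds proves the second claim.
\end{proof}

\section{Sub-Gaussian estimator}\label{sec:estimator}

Let $\zeta$ be as in Theorem~\ref{thm:joint}, and let $\eps_1=(1+O(\eta))\eps\ge\eps$ be the error bound of that theorem. Set $\eps_2=\eps_1+\eta\eps$. By Theorem~\ref{thm:KO}, $\lfloor\eta n\rfloor$ calls suffice to estimate the mean of any function of $X$ within $\lambda\eps$ standard deviations with failure probability $\delta$, where $\lambda=O(1/\eta)$ and $\lambda\ge1$. We call this a \emph{rough estimate}. Fix a constant $K\ge(\lambda/\zeta)^2$, large enough in terms of $\eta$.

\subsection{Normalizing the bulk}

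\begin{algo}{Normalization}\label{alg:pilot}
\begin{enumerate}
\item Compute a rough estimate $m_0$ of $\mu$, and replace $X$ by $X-m_0$.
\item Apply Theorem~\ref{thm:quantile} to $|X|$ with $p=K^2\eps^2$. Call the result $Q_0$, and let $Z=X\ind{|X|\le Q_0}$.
\item Compute rough estimates $e_1$ of $\E[Z]$ and $e_2\ge0$ of $\E[Z^2]$.
\item Set $s=\sqrt{e_2}+\sqrt K\eps Q_0+2|e_1|/\sqrt\eps$, $y=Z/s$ and $\rho=e_2/s^2$. If $s=0$, so that $Q_0=0$ and $Z=0$, set $y=\rho=0$.
\end{enumerate}
\end{algo}

From now on $X$ is the shifted variable. We write $\nu=\sqrt{\E[X^2]}\ge\sigma$ and $z=\sqrt{\E[Z^2]}$.

\begin{lemma}\label{lem:pilot}
Algorithm~\ref{alg:pilot} makes $O(\eta n)$ calls. With probability at least $1-4\delta$,
\[\nu\le(1+\eta)\sigma,\qquad\Pr[|X|>Q_0]\le K^2\eps^2\le\eps,\qquad\eps Q_0\le\nu,\qquad s\le z+\eta\nu,\]
and $y,\rho$ satisfy the first three conditions of~\eqref{eq:hyp}.
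\end{lemma}

\begin{proof}
Step 2 makes $O(n/K)=O(\eta n)$ calls, so the cost is as claimed. Suppose that all four subroutines succeed. Then $|\E[X]|\le\lambda\eps\sigma$, which gives the bound on $\nu$. Theorem~\ref{thm:quantile} gives the tail bound and $c_0K^2\eps^2Q_0^2\le\nu^2$. Hence $\eps Q_0\le\nu/(\sqrt{c_0}K)\le\nu$.

The standard deviation of $Z^2$ is at most $Q_0z$. So $|e_2-z^2|\le\lambda\eps Q_0z$ and $|\sqrt{e_2}-z|\le\lambda\eps Q_0$. In particular, $s\ge z$. If $s>0$, we deduce
\[|y|\le\frac1{\sqrt K\eps}\le\frac\zeta\eps,\qquad|\E[y^2]-\rho|\le\frac{\lambda\eps Q_0z}{s^2}\le\frac\lambda{\sqrt K}\le\zeta,\qquad|\E[y]|\le\frac{|e_1|+\lambda\eps z}s\le\sqrt\eps .\]
Finally, $|\E[Z]|\le(\lambda+K)\eps\nu$ by the Cauchy--Schwarz inequality, so $|e_1|\le(2\lambda+K)\eps\nu$. Therefore
\[s\le z+\bigl(2/\sqrt{c_0K}+2(2\lambda+K)\sqrt\eps\bigr)\nu\le z+\eta\nu .\qedhere\]
\end{proof}

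\subsection{Hashing the tail}

Fix the numbers $Q_0$ and $s$, and two further numbers $Q\ge Q_0$ and $\Delta\ge3$. We regard $Z$ and $y$ as fixed functions of $X$, so that $\nu$ and $z$ are defined for any distribution of $X$.

\begin{definition}[Admissible distribution]
A finitely supported distribution is \emph{admissible} if it satisfies
\begin{align*}
&\text{(A1)}\quad\Pr[|X|>Q_0]\le K^2\eps^2,&&\text{(A2)}\quad s\le z+\eta\nu,\\
&\text{(A3)}\quad\Pr[|X|>Q]\le\eps_2^2,&&\text{(A4)}\quad\nu=0\ \text{ or }\ \eps Q\le\Delta\nu .
\end{align*}
\end{definition}

Set
\[H=\max\Bigl\{\frac{K^2Q}{\eta^2},\frac s{\eta^2\eps}\Bigr\},\qquad\gamma=\frac\eta K,\qquad M=\Bigl\lceil\frac{\ln(K^4\Delta/\eta^3)}{\ln(1+\gamma)}\Bigr\rceil .\]
The \emph{grid} consists of $0$ and the points $\pm H(1+\gamma)^{-j}$ for $0\le j\le M$. Let $\overline X$ be $X$ rounded toward zero to the grid. Set also
\[N_0=2+\frac{2\ln(K^2/\eta^2)}{\ln(1+\gamma)},\qquad\kappa=\Bigl(\frac\eta{KN_0}\Bigr)^2,\qquad B=\lceil4\kappa^{-2}\ln(2M+3)\rceil .\]
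Choose functions $h_1,\dots,h_B$ from the grid to $\{1,\dots,\lceil2/\kappa\rceil\}$ such that any two distinct grid points collide under at most $\kappa B$ of them. Such functions exist: for random functions, Hoeffding's inequality shows that a given pair violates the condition with probability at most $e^{-B\kappa^2/2}\le(2M+3)^{-2}$.

We now define the bin index. If $|X|\le Q_0$, then $\iota=0$. Otherwise, $\iota$ encodes the triple
\[\bigl(t,\ h_t(\overline X),\ \ind{|X|>Q}\bigr),\]
where $t$ is uniform in $\{1,\dots,B\}$ and independent of $X$. The number of bins is
\begin{equation}\label{eq:d}
d=2B\lceil2/\kappa\rceil=O_\eta(1+\ln\ln\Delta).
\end{equation}
Each distribution of $X$ now has a vector $v=(\E[y],2a_1,\dots,2a_d)$. The next lemma shows that this vector determines the mean with the required accuracy.

\begin{lemma}\label{lem:pair}
There is $\eps_3=(1+O(\eta))\eps$ such that, if $X$ and $X'$ have admissible distributions with $\norm{v-v'}\le2\eps_1$, then $|\E[X]-\E[X']|\le\eps_3(\nu+\nu')$.
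\end{lemma}

\begin{proof}
Let $\Sigma=\nu+\nu'$, which we may assume positive. Note that $\E[Z]=sv_0$.

\emph{Case 1: $\Sigma>\eta\eps H$.} Here $s\le\eta\Sigma$, so the bulk means differ by at most $2\eta\eps_1\Sigma$. By (A1), the values with $Q_0<|X|\le Q$ contribute at most $QK^2\eps^2\le\eta\eps\Sigma$ to each mean. By (A3) and the Cauchy--Schwarz inequality, the values with $|X|>Q$ contribute at most $\eps_2\nu$ and $\eps_2\nu'$. The total is $(1+O(\eta))\eps\Sigma$.

\emph{Case 2: $\Sigma\le\eta\eps H$.} Let $\Gamma$ be the set of grid points $x$ with
\[\frac{\eta\Sigma}{K^2\eps}<|x|<\frac\Sigma{\eta\eps}.\]
Then $|\Gamma|\le N_0$. Let $p_x=\Pr[|X|>Q_0,\ \overline X=x]$. We first claim that
\begin{equation}\label{eq:round}
\Bigl|\E[X]-sv_0-\sum_{x\in\Gamma}xp_x\Bigr|\le5\eta\eps\Sigma ,
\end{equation}
and likewise for $X'$. This is clear if $\nu=0$. Otherwise, (A2) and (A4) give $H\le K^2\Delta\nu/(\eta^2\eps)$, so the least positive grid point is at most $\eta\nu/(K^2\eps)$. Therefore
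\[|X-\overline X|\le\gamma|X|+\frac{\eta\nu}{K^2\eps}+\frac{X^2}H .\]
Restricted to the event $|X|>Q_0$, each of these three terms has expectation at most $\eta\eps\nu$, by (A1) and $\nu\le\eta\eps H$. The grid points that are too small for $\Gamma$ contribute at most $\eta\eps\Sigma$, by (A1). Those that are too large contribute at most $\eta\eps\nu^2/\Sigma$. This proves~\eqref{eq:round}.

Next we bound $\mathcal D=\bigl(\sum_{x\in\Gamma}(\sqrt{p_x}-\sqrt{p'_x})^2\bigr)^{1/2}$. Let $\pi_t(j)=\Pr[|X|>Q_0,\ h_t(\overline X)=j]$ and $a=(a_1,\dots,a_d)$. Forgetting the last entry of the triple can only decrease the Hellinger distance, so
\[\frac1B\sum_t\norm{\sqrt{\pi_t}-\sqrt{\pi'_t}}^2\le\norm{a-a'}^2 .\]
Let $\delta_t^2=\sum_{x\in\Gamma}(\sqrt{\pi_t(h_t(x))}-\sqrt{p_x})^2$, and define $\delta'_t$ similarly. Each term is at most $\pi_t(h_t(x))-p_x$, the mass of the other grid points that collide with $x$. By (A1) and the choice of the $h_t$,
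\[\frac1B\sum_t\delta_t^2\le N_0\kappa K^2\eps^2\le\eta^2\eps^2 .\]
At least a fraction $1-N_0^2\kappa\ge1-\eta^2$ of the functions $h_t$ are injective on $\Gamma$. For each of these, $\mathcal D\le\norm{\sqrt{\pi_t}-\sqrt{\pi'_t}}+\delta_t+\delta'_t$. Minkowski's inequality gives $\sqrt{1-\eta^2}\,\mathcal D\le\norm{a-a'}+2\eta\eps$, and hence
\begin{equation}\label{eq:hell}
\sqrt{(v_0-v_0')^2+4\mathcal D^2}\le\frac{\norm{v-v'}+4\eta\eps}{\sqrt{1-\eta^2}}\le2(1+O(\eta))\eps .
\end{equation}

Finally, consider the vector $\chi=(s,(x\sqrt{p_x})_{x\in\Gamma})$ and its analogue $\chi'$. We have $z^2+\sum_{x\in\Gamma}x^2p_x\le\nu^2$, so $\norm\chi\le(1+\eta)\nu$ by (A2). Moreover,
\[s(v_0-v_0')+\sum_{x\in\Gamma}x(p_x-p'_x)=\frac{\chi+\chi'}2\cdot\Bigl(v_0-v'_0,\ \bigl(2\sqrt{p_x}-2\sqrt{p'_x}\bigr)_{x\in\Gamma}\Bigr).\]
By~\eqref{eq:hell} and the Cauchy--Schwarz inequality, this has absolute value at most $(1+O(\eta))\eps\Sigma$. Together with~\eqref{eq:round}, this proves the lemma.
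\end{proof}

\subsection{The algorithm}

\begin{algo}{Sub-Gaussian estimator, versions (a), (b) and (c)}\label{alg:main}
\begin{enumerate}
\item Run Algorithm~\ref{alg:pilot}.
\item Choose $Q$ and $\Delta$ according to the version.
\begin{enumerate}
\item With $\sigma_+=\exp(\delta^{-c})$, set $Q=\max\{Q_0,2\sigma_+/\eps\}$ and $\Delta=2\sigma_+^2$.
\item Obtain $Q$ from Lemma~\ref{lem:search} with $(\beta,A,\ell')=(\eta\eps,K^2/\eta^2,\eta^2\ell)$. Set $\Delta=e^\ell$.
\item Obtain $Q$ from Lemma~\ref{lem:search} with $(\beta,A,\ell')=(\eps,K^2,\ell)$. Set $\Delta=e^\ell$.
\end{enumerate}
\item Run Algorithm~\ref{alg:joint} with $y,\iota,\rho$ to obtain $\vt$.
\item In version (b) only, restrict $\vt$ to the bins with $|X|>Q$. If this restriction has norm larger than $\eps_1+2\eta\eps$, restart with version (c).
\item Output $m_0+\sup(\E[X']-\eps_3\nu')$, where $X'$ ranges over the admissible distributions with $\norm{v'-\vt}\le\eps_1$. Output $m_0$ if the supremum is not finite.
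\end{enumerate}
\end{algo}

\begin{theorem}[Sub-Gaussian estimator]\label{thm:main}
For every $\eta>0$ there are $c,C>0$ such that, if $\ln(1/\delta)\ge C$ and $n\ge C\ln(1/\delta)$, then \eqref{eq:main} is achieved in each of the following ways by an estimator that depends only on $\eta,n,\delta$.
\begin{enumerate}
\item[(a)] With $L=1+\eta$ and at most $n$ calls, for every $X$ such that $\sigma=0$ or $|\ln\sigma|\le\delta^{-c}$.
\item[(b)] With $L=1+\eta$ and at most $n$ calls in expectation, for every $X$. The number of calls exceeds $n$ with probability at most $\delta^c$, and it never exceeds $3n$.
\item[(c)] With $L=3/2+\eta$ and at most $n$ calls, for every $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
We analyze Algorithm~\ref{alg:main} and adjust its parameters at the end. By~\eqref{eq:d}, we have $d=O_\eta(1+c\ell)$ in version (a) and $d=O_\eta(\ln\ell)$ in the other versions. So $d\le\zeta\ell$ if $c$ is small enough in terms of $\eta$. Except with probability $5\delta$, the conclusions of Lemma~\ref{lem:pilot} hold and, by Theorem~\ref{thm:joint}, $\norm{\vt-v}\le\eps_1$. We assume this below. In particular, the true distribution satisfies (A1) and (A2).

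Suppose that it also satisfies (A3) and (A4). Then it is one of the distributions in step 5, so the supremum is at least $\E[X]-\eps_3\nu$. By Lemma~\ref{lem:pair}, the supremum is at most $\E[X]+\eps_3\nu$. The error of the output is thus at most $\eps_3\nu\le(1+O(\eta))\eps\sigma$. It remains to verify (A3) and (A4), and to count the calls.

\emph{Version (a).} We have $\nu\le2\sigma_+$, so (A3) follows from Markov's inequality. If $\sigma=0$ then $\nu=0$. Otherwise $\nu\ge1/\sigma_+$, and $\eps Q\le\max\{\nu,2\sigma_+\}\le\Delta\nu$. This gives (A4). The number of calls is at most $(1+O(\eta))n$.

\emph{Version (c).} Step 2 makes at most $(\frac12+O(\eta))n$ calls, so the total is at most $(\frac32+O(\eta))n$. By the first part of Lemma~\ref{lem:search}, (A3) fails with probability at most $\delta$. If $\nu>0$, we apply the second part with $t=\Delta\nu/\eps\ge Q_0$. It shows that (A4) fails with probability at most $n^2\eps^2/\Delta^2=\ell^2e^{-2\ell}\le\delta$.

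\emph{Version (b).} Step 2 makes $O(\eta n)$ calls, so at most $(1+O(\eta))n$ calls are made before a possible restart. Condition (A4) is obtained as in version (c). The restriction of $v$ to the bins with $|X|>Q$ has norm $2\sqrt{\Pr[|X|>Q]}$. If there is no restart, this norm is at most $2\eps_1+2\eta\eps=2\eps_2$, which is (A3). If there is a restart, the analysis of version (c) applies. Finally, no restart occurs when $\Pr[|X|>Q]\le\eta^2\eps^2$. By Lemma~\ref{lem:search}, the overall probability of a restart is at most $\delta^{\eta^2}+5\delta\le\delta^c$, provided that $c\le\eta^2/2$.

Each version fails with probability at most $20\delta$. We run it with $\delta/20$ in place of $\delta$, which multiplies $\ell$ by at most $1+\eta$. We also divide $n$ by $1+O(\eta)$ in versions (a) and (b), and by $\frac32+O(\eta)$ in version (c), to meet the budget. In version (b) we can arrange that the first attempt makes at most $(1-\eta)n$ calls and the restart at most $2n$. The expected number of calls is then at most $(1-\eta+2\delta^c)n\le n$. Dividing $\eta$ by a universal constant completes the proof.
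\end{proof}

\section{Lower bound}\label{sec:lower}

We use the polynomial method~\cite{BBC01} together with a classical inequality for entire functions, whose short proof we include.

\begin{lemma}\label{lem:PL}
Let $g$ be entire, with $|g(z)|e^{-A|\im z|}$ bounded. If $|g|\le\delta$ on the real line outside an interval of length $2r>0$, then $|g|\le\delta e^{Ar}$ on that interval.
\end{lemma}

\begin{proof}
Translate the interval to $[-r,r]$. On the plane slit along $(-\infty,-r]$ and $[r,\infty)$, the principal branch of $\sqrt{r^2-z^2}$ satisfies
\[2\bigl(\re\sqrt{r^2-z^2}\bigr)^2=|r^2-z^2|+\re(r^2-z^2)\ge2(\im z)^2 .\]
So $g(z)e^{-A\sqrt{r^2-z^2}}$ is bounded and holomorphic there, and its boundary values on the slits have modulus at most $\delta$. By the Phragm\'en--Lindel\"of principle, it has modulus at most $\delta$ throughout.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $C$ such that the following holds if $\ln(1/\delta)\ge C$ and $n\ge C\ln(1/\delta)$. If an estimator satisfies \eqref{eq:main} and makes at most $n$ calls in expectation on every $\{-1,1\}$-valued input with $\sigma\ge1/2$, then $L\ge1-\eta$.
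\end{theorem}

\begin{proof}
We may assume $L>0$. Let $U_t$ be the rotation of one qubit by the angle $\pi/4-t$, with $X=1$ on $\ket0$ and $X=-1$ on $\ket1$. For $|t|\le\eta$, we have $\mu=\sin2t$ and $\sigma=\cos2t\in[1/2,1]$.

Let $n'=\lfloor(1+\eta)n\rfloor$. By Markov's inequality, on input $U_0$ the estimator stops within $n'$ calls and has its output in $[-L\eps,L\eps]$ with probability at least $\eta/(1+\eta)-\delta\ge\eta/2$. Divide this range into at most $3/\eta$ intervals of length at most $\eta L\eps$. For one of them, say $I$, the function
\[f(t)=\Pr[\text{on input $U_t$, the estimator stops within $n'$ calls with output in $I$}]\]
satisfies $f(0)\ge\eta^2/6$. Each call is affine in $\cos t$ and $\sin t$. So $f$ is a trigonometric polynomial of degree at most $2n'$, with $0\le f\le1$ on the whole real line.

The points $t\in[-\eta,\eta]$ for which $\sin2t$ is within $L\eps$ of $I$ form an interval that contains $0$. Its length is at most $2r$, where $r=(2+\eta)L\eps/(4\cos2\eta)$. At all other points of $[-\eta,\eta]$, we have $f(t)\le\delta$. Set
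\[g(t)=f(t)\left(\frac{\sin(3t/\eta)}{3t/\eta}\right)^{\lceil\ell\rceil}.\]
Then $|g(t)|\le\delta$ also holds for $|t|\ge\eta$. Lemma~\ref{lem:PL} applies with $A=2n'+3\lceil\ell\rceil/\eta\le2(1+O(\eta))n$, and gives
\[\eta^2/6\le g(0)\le\delta e^{Ar}\le\exp\bigl(-\ell+(1+O(\eta))L\ell\bigr).\]
For large $\ell$, this implies $L\ge1-O(\eta)$. We conclude by rescaling $\eta$.
\end{proof}

\section{Discussion}

We have determined the optimal constant in~\eqref{eq:main} for an expected budget, and for a hard budget over a doubly exponential range of variances. For a hard budget and all variances at once, we have only shown that it lies between $1$ and $3/2$. The gap comes entirely from the cost of locating the tail in Lemma~\ref{lem:search}. One way to close it would be to run that search during the joint estimation.

Our results concern the number of calls in the high-confidence regime. The constant $C$ produced by the proof grows very quickly as $\eta\to0$, and we have not studied the gate complexity or the cost of the final classical optimization. It would be interesting to reach $L=1+o(1)$ with a practical algorithm, and to find the best constant for a fixed failure probability such as $\delta=0.05$.

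\appendix
\section{Auxiliary algorithms}\label{sec:aux}

The following results apply to any known function of a q-random variable. In the first two, $\ell=\ln(1/\delta)\ge1$.

\begin{theorem}[Mean estimation, {\cite[Theorem~1.1]{KO23}}]\label{thm:KO}
There is a universal constant $C_0$ such that, for $n\ge C_0\ell$, at most $n$ calls suffice to estimate the mean of a q-random variable of unknown variance $\sigma^2$ within $C_0\sigma\ell/n$, with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Quantile estimation, {\cite[Theorem~3.4]{Ham21}}]\label{thm:quantile}
There is a universal constant $c_0>0$ with the following property. Given a nonnegative q-random variable $X$ and $p\in(0,1)$, one can use $O(\ell/\sqrt p)$ calls to compute a number $Q_0\ge0$ which, with probability at least $1-\delta$, satisfies $\Pr[X>Q_0]\le p$ and $\Pr[X\ge Q_0]\ge c_0p$.
\end{theorem}

\begin{theorem}[Fixed-point search, \cite{YLC14}]\label{thm:YLC}
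Let $S$ be odd, let $\beta\in(0,1)$, and consider an event of unknown probability $p$ determined by the value of $X$. There is an algorithm with $S$ calls that either reports failure or returns a sample of $X$ conditioned on the event. It succeeds with probability at most $S^2p$. If $p\ge\beta^2$, it fails with probability at most $4e^{-2\beta S}$.
\end{theorem}

\begin{proof}
The algorithm of~\cite{YLC14} prepares $\psi$ and applies $(S-1)/2$ generalized Grover iterations, each with two calls. We then measure $X$. Each iteration increases the modulus of the target amplitude by at most $2\sqrt p$, which gives the first bound. By~\cite[Equation~(1)]{YLC14}, the phases can be chosen so that the failure probability is
\[T_S\Bigl(\sqrt{(1-p)/(1-\beta^2)}\Bigr)^2\Big/\,T_S\Bigl(1/\sqrt{1-\beta^2}\Bigr)^2,\]
where $T_S$ is the Chebyshev polynomial of the first kind. For $p\ge\beta^2$ the numerator is at most $1$. The denominator is $\cosh^2(S\operatorname{artanh}\beta)\ge e^{2\beta S}/4$.
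\end{proof}

\end{document}
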